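# A Tight Rank–Norm Trade-off for the Implicit Dynamics of In-Context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context learning (ICL) lets a transformer adapt to its prompt while its weights stay fixed. Innocenti and Achour [9] recently showed that the context of any Pre-LN block can be traded for implicit updates of its feedforward network, and that the weight updates for all sequence positions stack into one matrix of rank one. Here, we determine how far this shared structure extends to all $L$ blocks of a model and all $S$ tokens of an answer. Let $n=LS$ and $m=\min(n,d)$, where $d$ is the embedding dimension. We show that, in the worst case, (i) keeping the full stack at rank one inflates some update by a factor of exactly $1/\sin(\pi/2n)$, (ii) at rank $r\ge2$ the optimal factor is $\Theta\big(\sqrt{m/r}\,(n/m)^{1/r}\big)$, and (iii) its leading constant has an explicit limit when $r$ grows like $\log(n/d)$. The lower bounds hold for greedy decoding with a one-head softmax transformer. For $r\ge2$, they are matched by a polynomial-time algorithm that improves the guarantee of random projection by a factor of order $m^{1/r}$.

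## 1 Motivation and main results

Pretrained transformers can pick up a task from their prompt alone [4]. Dherin et al. [6] proposed to understand this in-context learning (ICL) through an exact identity: a block that sees the context behaves like a context-free block whose multi-layer perceptron (MLP) has received a rank-one update. Innocenti and Achour [9] extended the identity to every position and every Pre-LayerNorm (Pre-LN) block, and Goldwaser et al. [7] extended it to gated, bias-free blocks. Related work approximates these updates by a static patch [13] or bounds the rank needed by an attention adapter [5].

On its own, the rank of such an update says little, since a nonzero vector can be sent anywhere by a rank-one matrix. However, [9] also proves something stronger. For one block and one generation step, the updates of *all* positions form a stacked matrix of rank one, so they all read the same input direction. That work leaves multi-token answers open. We ask how many directions are needed when the stack includes every block and every step of an answer. This is the rank of a single down-projection common to all the updates, a kind of sharing that is also used in fine-tuning [11]. Our main contribution is a tight trade-off between this rank and the size of the updates.

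In the notation of [9], a Pre-LN block with context $C$ and query $x\in\mathbb R^d$ computes at position $i$

$$T_{W,b'}(C,x)_{(i)}=q_i+W'\sigma(Wg_i+b)+b',\qquad q_i=(C,x)_{(i)}+A\big(\mathrm{LN}(C,x)\big)_{(i)},\qquad g_i=\mathrm{LN}'(q_i),$$

where $A$ is the attention layer. Without context, $q_i$ and $g_i$ become $p=x+A(\mathrm{LN}(x))$ and $f=\mathrm{LN}'(p)$. We call $f$ the *probe* and assume that it is nonzero, as the formula below requires.

Now let a model with $L$ blocks generate $S$ tokens. We index the $n=LS$ pairs of a block $\ell$ and a step $t$ by $j=(t-1)L+\ell$. We write $(C_j,x_j)$ for the corresponding block input and omit the block index on the parameters. The theorem of [9] states that

$$T_{W,b'}(C_j,x_j)_{(i)}=T_{W+M_{j,i},\;b'+q_{j,i}-p_j}(x_j)\qquad\text{for all }j,i \tag{1}$$

when $M_{j,i}$ is

$$\Delta W_{j,i}=\frac{W(g_{j,i}-f_j)f_j^T}{\|f_j\|^2}. \tag{2}$$

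This is the smallest update in Frobenius norm that reproduces the pre-activations [6].

We call *any* family $(M_{j,i})$ that satisfies Eq. 1 *exact*, whether or not it reproduces the pre-activations. The bias update is held at its value in [9], because a free bias could absorb the whole output. The *stacked rank* of a family is the dimension spanned by all the rows of all its matrices. Its *cost* is the least $\kappa$ such that

$$\|M_{j,i}\|_F\le\kappa\,\|\Delta W_{j,i}\|_F\qquad\text{for all }j,i.$$

The norm of an update controls how much it amplifies errors in the probe, and numerical stability is already a concern for such patches [7]. We take the worst update because one wrong token can change the rest of an answer.

Let $K_r=K_r(L,S,d)$ be the least cost of an exact family of stacked rank at most $r$, in the worst case (supremum) over Pre-LN transformers and their runs. For $r\ge\min(n,d)$, Eq. 2 already has cost at most one. For smaller ranks we have the following.

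> **Theorem 1.** Let $n=LS$, $m=\min(n,d)$ and $1\le r\le\min(n,d-4)$. Then
> $$K_1=\frac1{\sin(\pi/2n)},$$
> and for $r\ge2$,
> $$\frac1{85}\sqrt{\frac mr}\Big(\frac nm\Big)^{1/r}\;\le\;K_r\;\le\;10\sqrt{\frac mr}\Big(\frac nm\Big)^{1/r}. \tag{3}$$
> The lower bounds hold for greedy decoding with one causal softmax head per block and GeLU MLPs of any prescribed width. For $r\ge2$, a family that meets the upper bound can be computed from the forward passes in an expected polynomial number of arithmetic operations.

The case $n=r=1$ is the stacking result of [9]. Rank one thus remains possible for a whole model and a whole answer, but its cost is about $2LS/\pi$. Two directions reduce the cost to order $\sqrt{LS}$, while a bounded cost needs $\Omega(m)$ directions. For long answers, the cost is of order $\sqrt{d/r}$ precisely when $r=\Omega(\log(n/d))$. At this transition we can also identify the constant.

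> **Theorem 2.** Suppose that $r\to\infty$, $d/r\to\infty$ and $\frac2r\log\frac nd\to\alpha\in(0,\infty)$. Let $\xi_\alpha\in(0,1)$ solve $\xi-1-\log\xi=\alpha$. Then
> $$K_r=(1+o(1))\sqrt{\frac d{\xi_\alpha r}}.$$

Both proofs reduce to finding an $r$-dimensional subspace on which each of $n$ unit vectors has a long projection, a case of max-min fair PCA [18]. For $r=1$, this geometric problem is settled by the zone theorem of Jiang and Polyanskii [10] (see also [15]), and our part is its transfer to transformers. For $r=2$, Ball's complex plank theorem [2] gives the existence of a subspace of cost $\sqrt n$. Applying it to groups of vectors gives $O(\sqrt{n/r})$ at higher ranks. Random projection, as analysed for metric embeddings [12] and semidefinite rank reduction [17], gives $O(\sqrt{m/r}\,n^{1/r})$.

For fixed $r\ge3$, both of these bounds can be off by a polynomial factor. For example, at $r=3$ and $n=d^3$ they give $d^{3/2}$, whereas the true order is $d^{7/6}$. To our knowledge, Eq. 3 for $r\ge3$ and Theorem 2 are new as geometric statements too. Our algorithm starts from a random projection and repairs its short probes one at a time. Each repair is a randomised form of the perturbation in Ortega-Moreno's proof of Ball's theorem [16], iterated in the spirit of Moser and Tardos [14]. A Newtonian potential bounds the total change.

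In summary, the shared low rank found in [9] is free within one block and one step, and Theorems 1 and 2 give its worst-case price beyond them. Our hard examples use large weights and a vocabulary of $n+1$ tokens, so trained models may be cheaper. We report no experiments, but §A.1.5 gives computable bounds for any given run. Note also that, for $r\ge3$, the growth beyond $n=d$ concerns the worst update: a uniformly random subspace has mean squared inflation $(d-2)/(r-2)$. Finally, our lower bounds do not cover the three ranks $d-3\le r<d$.

## A Appendix

### A.1 Proofs and derivations

Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $P_E$ is the orthogonal projection onto $E$. For unit vectors $u=(u_1,\dots,u_n)$ in $\mathbb R^d$, define

$$\kappa_r(u)=\min_{\dim E\le r}\ \max_j\frac1{\|P_Eu_j\|}.$$

This is finite. It is also continuous in $u$, since moving every $u_j$ by at most $\delta$ changes $1/\kappa_r(u)$ by at most $\delta$.

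#### A.1.1 Reduction to a shared subspace

**Lemma 1.** *Every run has an exact family of stacked rank at most $r$ and cost at most $\kappa_r(u)$, where $u_j=f_j/\|f_j\|$.*

*Proof.* For any subspace $E$ with $P_Ef_j\ne0$ for all $j$, set

$$M_{j,i}=\frac{W(g_{j,i}-f_j)(P_Ef_j)^T}{\|P_Ef_j\|^2}. \tag{4}$$

Then $(W+M_{j,i})f_j=Wg_{j,i}$. The bias update turns $p_j$ into $q_{j,i}$, so Eq. 1 holds. All rows lie in $E$, and $\|M_{j,i}\|_F=\|\Delta W_{j,i}\|_F/\|P_Eu_j\|$. Now take the optimal $E$. ∎

#### A.1.2 A transformer with prescribed probes

For the converse, we build a transformer whose probes run through any given list and for which Eq. 4 cannot be beaten. Fix an orthogonal decomposition

$$\mathbb R^d=\mathbb R\mathbf 1\oplus\mathbb R^2\oplus H,\qquad D=\dim H=d-3,$$

where $\mathbf 1$ is the all-ones vector.

**Lemma 2.** *For any unit vectors $v_1,\dots,v_n\in H$, we have $K_r\ge\kappa_r(v)$. This remains true if the supremum defining $K_r$ is restricted to the models and decoding rule in Theorem 1.*

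*Proof.* We proceed in three steps.

*The model.* Put $v_{n+1}=v_n$ and $\phi=\pi/(n+1)$, and fix $\eta\in(0,1)$. For $1\le a\le n+1$, let

$$c_a=(\cos a\phi,\sin a\phi)\in\mathbb R^2,\qquad e_a=\eta c_a+\sqrt{1-\eta^2}\,v_a.$$

The $e_a$ are distinct unit vectors orthogonal to $\mathbf 1$. Let $Q$ project onto $\mathbb R^2$ and then rotate by $\phi$. For a large parameter $\lambda$, make the following choices.

- Token $a$ has embedding $\lambda e_a$, and the output embedding is tied to it.
- All layer normalisations have unit gain and zero offset.
- For normalised inputs $y,y'$, the attention score from $y$ to $y'$ is $\lambda\langle Qy,y'\rangle$. Block $\ell$ has value matrix $\lambda^{\ell+1}I/\sqrt d$.
- Each MLP has one GeLU unit, with $W=c_{n+1}^T$, $b=2\sqrt d$, a fixed nonzero column $W'$, and $b'=0$.

Wider MLPs are obtained by adding units with zero weights, in which case the argument below applies to the first row of each update. The prompt is the token sequence $n+1,n,\dots,1$.

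*The run.* Let $\lambda\to\infty$. Say that a position has *label* $a$ at block $\ell$ if its input to that block is $\lambda^\ell(e_a+o(1))$. Its normalised input then tends to $\sqrt d\,e_a$. The score from label $a$ to label $a'$ is therefore

$$\lambda\big(d\eta^2\cos((a+1-a')\phi)+o(1)\big).$$

The cosine is uniquely maximised at the *successor* $a'=\min(a+1,n+1)$.

We claim that, in any fixed sequence beginning with the prompt, token $a$ has label $\min(a+\ell-1,n+1)$ at block $\ell$. This is true for $\ell=1$. Suppose that it holds at block $\ell$. Every occurrence of a token $a\le n$ comes after the prompt token $a+1$, which carries the successor of its label. Token $n+1$ carries its own successor. Causal attention thus concentrates on positions with the successor label $a'$ and returns $\lambda^{\ell+1}(e_{a'}+o(1))$. The skip connection is $O(\lambda^\ell)$ and the MLP output is $O(1)$. This proves the claim, including for the final output $\ell=L+1$.

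For large $\lambda$, greedy decoding therefore follows token $a$ by token $\min(a+L,n+1)$. The query at step $t$ is token $(t-1)L+1$, and its label at block $\ell$ is $j=(t-1)L+\ell$. Without context, the head attends to the query itself, so $p_j=\lambda^{\ell+1}(e_j+o(1))$. Since the first position always has label $n+1$, we obtain

$$f_j\to\sqrt d\,e_j,\qquad g_{j,1}\to\sqrt d\,e_{n+1}.$$

It follows that, for every $j\le n$,

$$\beta_j:=W(g_{j,1}-f_j)\to\sqrt d\,\eta\big(1-\cos((n+1-j)\phi)\big)>0.$$

*The cost.* Fix a large $\lambda$ and any exact family whose rows span a space $E$ of dimension at most $r$. As $W'\ne0$, Eq. 1 gives

$$\sigma\big((W+M_{j,1})f_j+b\big)=\sigma(Wg_{j,1}+b).$$

The right-hand side is positive because $\|g_{j,1}\|\le\sqrt d$, and GeLU takes each positive value exactly once. Hence $M_{j,1}f_j=\beta_j$, and

$$\|M_{j,1}\|_F\ \ge\ \frac{\beta_j}{\|P_Ef_j\|}=\frac{\|\Delta W_{j,1}\|_F}{\|P_Eu_j\|},\qquad u_j=\frac{f_j}{\|f_j\|}.$$

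The cost is thus at least $\kappa_r(u)$. Letting $\lambda\to\infty$ and then $\eta\to0$ sends $u$ to $v$, and continuity finishes the proof. ∎

Note that the argument tolerates approximation. If an update only reproduces the pre-activation change $\beta_j$ up to a relative error $\delta<1$, the lower bound loses just a factor $1-\delta$.

#### A.1.3 Lower bound for any rank

We now choose hard vectors in $H$. A list with fewer than $n$ vectors can always be padded by repetition.

For $r=1$, take $n$ equally spaced lines in a plane. Every direction in that plane is within angle $\pi/2n$ of being perpendicular to one of them. Projecting a unit vector of $\mathbb R^d$ onto the plane cannot lengthen it, so $\kappa_1\ge1/\sin(\pi/2n)$.

For $r\ge2$, we use the following averaging argument. Take $\nu=\lfloor D/k\rfloor$ mutually orthogonal $k$-dimensional subspaces of $H$, which we call *summands* and identify with $\mathbb R^k$. If $\dim E\le r$, the compressions of $P_E$ to the summands have total trace at most $r$. On at least one summand we therefore have

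$$\|P_Ev\|^2=v^T\Sigma v,\qquad\Sigma\succeq0,\qquad\operatorname{rank}\Sigma\le r,\qquad\operatorname{tr}\Sigma\le r/\nu. \tag{5}$$

**Lemma 3.** *Let $2\le r<D$, $m'=\min(n,D)$ and $s=(n/m')^{1/r}$. There are $n$ unit vectors in $H$ with $\kappa_r\ge\frac s{60}\sqrt{m'/r}$.*

*Proof.* Any $m'$ orthonormal vectors satisfy $\sum_j\|P_Ev_j\|^2\le r$, so they have $\kappa_r\ge\sqrt{m'/r}$. This settles the case $s<60$.

Suppose that $s\ge60$, so that $m'=D$. Set $k=r+1$ and $J=\lfloor s/12\rfloor-3$, and note that $J\ge s/60$. In every summand, take one unit vector on each line through the origin and a point of

$$Z=\{z\in\mathbb Z^k:\ Jk<\|z\|_1<(J+2)k\}.$$

At most $2^k\binom{a+r}r$ integer points have $\ell_1$-norm $a$, and fewer than $2k$ values of $a$ occur. Identifying $z$ with $-z$ and using $k/r\le3/2$, the total number of vectors is at most

$$\nu\cdot2k\cdot2^r\binom{(J+3)k}r\le2D\big(3e(J+3)\big)^r\le D\big(12(J+3)\big)^r\le n.$$

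Given $E$, pick a summand as in Eq. 5. Since $k>r$, there is a vector $w$ with $\Sigma w=0$ and $\|w\|_1=(J+1)k$. Round its coordinates independently and without bias to neighbouring integers. Each coordinate moves by less than one, so the result $z$ lies in $Z$. Each has variance at most $1/4$, so

$$\mathbb E\,z^T\Sigma z=\mathbb E\,(z-w)^T\Sigma(z-w)\le\tfrac14\operatorname{tr}\Sigma.$$

Moreover, $\|z\|^2\ge\|z\|_1^2/k\ge J^2k$ and $\nu k\ge D/2$. One of our unit vectors thus satisfies

$$\|P_Ev\|^2\le\frac r{4\nu kJ^2}\le\frac r{2DJ^2},$$

which proves the lemma. ∎

In Theorem 1, $r\ge2$ forces $d\ge6$ and hence $m'\ge m/2$. Replacing $m$ by $m'$ lowers $m^{1/2-1/r}n^{1/r}$ by a factor of at most $\sqrt2$. Since $60\sqrt2<85$, Lemma 2 now gives all the lower bounds of Theorem 1.

#### A.1.4 Repair of a random subspace

We represent $E$ as the column space of a matrix $V\in\mathbb R^{d\times r}$. Since $V^Tu=V^TP_Eu$,

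$$\max_j\frac1{\|P_Eu_j\|}\le\frac{\|V\|}{\min_j\|V^Tu_j\|}. \tag{6}$$

The goal is therefore to lengthen all the short vectors $V^Tu_j$ while barely changing $V$.

Let $r\ge2$, and suppose that $y=V^Tu_j$ has norm less than $\rho$. A *repair of $j$ at radius $\rho$* is the following random step.

1. Draw a uniform unit vector $\omega\in\mathbb R^r$, and find $a,a'>0$ such that $y+a\omega$ and $y-a'\omega$ have norm $\rho$.
2. Let $y'$ be the first of these points with probability $a'/(a+a')$, and the second otherwise.
3. Set $V'=V+u_j(y'-y)^T$.

By construction, $\mathbb Ey'=y$ and $V'^Tu_j=y'$. Hence

$$\|V'^Tu_j\|=\rho,\qquad\mathbb EV'=V,\qquad\mathbb E\|V'-V\|_F^2=\rho^2-\|y\|^2. \tag{7}$$

A repair also moves the images of the other probes. The next lemma controls this effect whatever the angles between the probes.

**Lemma 4.** *For every superharmonic function $\Phi$ on $\mathbb R^r$ and every index $j'$, we have $\mathbb E\,\Phi(V'^Tu_{j'})\le\Phi(V^Tu_{j'})$.*

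*Proof.* The law of $y'$ is the harmonic measure of the ball seen from $y$. This is Malmheden's theorem [1], whose short proof we recall. Let $\gamma_r$ be the area of the unit sphere. The point $z=y+a\omega$ can be chosen after drawing $\omega$ or $-\omega$, which gives density $2a'/(\gamma_r(a+a'))$ per unit solid angle. The chord meets the normal at $z$ at an angle with cosine $(a+a')/(2\rho)$, so the solid angle per unit area is $(a+a')/(2\rho a^{r-1})$. Multiplying, and using $aa'=\rho^2-\|y\|^2$, we obtain the Poisson kernel

$$\frac{\rho^2-\|y\|^2}{\gamma_r\,\rho\,\|z-y\|^r}.$$

Now $V'^Tu_{j'}=V^Tu_{j'}+\langle u_j,u_{j'}\rangle(y'-y)$. Translations and scalar dilations preserve superharmonicity, so $\Phi(V'^Tu_{j'})$ is a superharmonic (or constant) function of $y'$. Its Poisson average is at most its value at $y$. ∎

For $r\ge3$, we apply the lemma to the Newtonian potential of a ball,

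$$\Phi(y)=\begin{cases}\dfrac r{r-2}\rho^2-\|y\|^2,&\|y\|\le\rho,\\[2mm]\dfrac2{r-2}\rho^r\|y\|^{2-r},&\|y\|\ge\rho.\end{cases}$$

This function is positive, continuously differentiable and vanishes at infinity. Its distributional Laplacian is $-2r$ inside the ball and zero outside, so it is superharmonic. Write $\Psi(V)=\sum_j\Phi(V^Tu_j)$.

**Lemma 5.** *Let $r\ge3$ and $0<\theta<1$. Starting from $V_0$, repeatedly repair at radius $\rho$ the first $j$ with $\|V^Tu_j\|<\theta\rho$, until none remains. The number $\tau$ of repairs and the final matrix $V_\tau$ satisfy*

$$\mathbb E\tau\le\frac{\Psi(V_0)}{(1-\theta^2)\rho^2},\qquad\mathbb E\|V_\tau-V_0\|_F^2\le\Psi(V_0).$$

*Proof.* A repair lowers its own term of $\Psi$ by exactly $\rho^2-\|y\|^2$. By Lemma 4, it raises no other term in conditional expectation. Let $\Gamma_s$ be the sum of the quantities $\rho^2-\|y\|^2$ over the first $\min(s,\tau)$ repairs. Since $\Psi\ge0$, we get $\mathbb E\Gamma_s\le\Psi(V_0)$.

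Each term of $\Gamma_s$ is at least $(1-\theta^2)\rho^2$, so monotone convergence gives the bound on $\mathbb E\tau$. In particular, the procedure stops almost surely. By Eq. 7, the matrices form a martingale with

$$\mathbb E\|V_{\min(s,\tau)}-V_0\|_F^2=\mathbb E\Gamma_s.$$

Fatou's lemma gives the second bound. ∎

It remains to choose a starting point with small potential. Let $\psi(\xi)=\xi e^{1-\xi}$, which is increasing on $(0,1]$.

**Lemma 6.** *Let $r\ge3$, and let $X\succeq0$ satisfy $u_j^TXu_j\ge1/\mu$ for all $j$. Set $V_0=X^{1/2}G$, where $G\in\mathbb R^{d\times r}$ has independent standard Gaussian entries. If $\rho^2=\xi r/\mu$ with $0<\xi\le1$, then*

$$\mathbb E\|V_0\|\le\sqrt{\operatorname{tr}X}+\sqrt{r\|X\|},\qquad\mathbb E\Psi(V_0)\le\frac n\mu\min\Big\{6(e\xi)^{r/2},\ 9r\,\psi(\xi)^{(r-3)/2}\Big\}.$$

*Proof.* The first bound is the Chevet–Gordon inequality $\mathbb E\|BG\|\le\|B\|_F+\sqrt r\|B\|$ [8, Proposition 10.1].

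For the second, let $F(s)=\mathbb E\Phi(\sqrt s\,g)$ with $g\sim\mathcal N(0,I_r)$. Then $F(s)\to0$ as $s\to\infty$, and the heat equation gives

$$F'(s)=\tfrac12\,\mathbb E\,(\nabla^2\Phi)(\sqrt s\,g)=-r\Pr[s\chi_r^2<\rho^2].$$

Each $V_0^Tu_j$ is a centred isotropic Gaussian with variance at least $1/\mu$, so its expected potential is at most $F(1/\mu)$. We integrate $F'$, substitute $s=1/(\mu z)$ and use the Chernoff bound $\Pr[\chi_r^2\le\xi zr]\le\psi(\xi z)^{r/2}$. This yields

$$F(1/\mu)\le\frac r\mu\int_0^1\psi(\xi z)^{r/2}\,\frac{dz}{z^2}.$$

The inequality $\psi(\xi z)\le e\xi z$ bounds the integral by $\frac2{r-2}(e\xi)^{r/2}$. The inequality $\psi(\xi z)^{r/2}\le\psi(\xi)^{(r-3)/2}(ez)^{3/2}$ bounds it by $2e^{3/2}\psi(\xi)^{(r-3)/2}$. Since $2r/(r-2)\le6$ and $2e^{3/2}<9$, summing over $j$ finishes the proof. ∎

#### A.1.5 Matching upper bound for any rank (Theorem 1)

By Lemma 1, it suffices to bound $\kappa_r(u)$ for arbitrary unit vectors.

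*Rank one.* The zone theorem [10], in the form of [15, Theorem 1.3], states that for any $n$ real unit vectors $u_j$ there is a unit vector $v$ with $|\langle v,u_j\rangle|\ge\sin(\pi/2n)$ for all $j$. This matches §A.1.3.

*Rank two.* Existence follows from [2], and the repair step supplies an algorithm. Start from a standard Gaussian $V$. At each step, put $\rho^2=\|V\|_F^2/n$ and repair an index with $\|V^Tu_j\|<\rho/2$, if there is one. Consider the nonnegative potential

$$\Lambda(V)=n\log\|V\|_F^2-\sum_j\log\|V^Tu_j\|^2.$$

By Eq. 7 and Jensen's inequality, its first term rises by at most $n\log(1+1/n)\le1$ in expectation. The repaired index lowers $\Lambda$ by at least $\log4$. Since $-\log\|y\|^2$ is superharmonic in the plane, Lemma 4 shows that the other indices do not raise it in expectation.

Each step thus lowers $\Lambda$ by at least $\log4-1>0$ in conditional expectation. Initially $\mathbb E\Lambda=O(n\log d)$, so the procedure stops after $O(n\log d)$ expected steps. By Eq. 6, the resulting cost is at most $2\sqrt n$, which is within the bound $10\sqrt{n/2}$ of Eq. 3.

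*Rank at least three.* We prove a more general statement that adapts to the run. Suppose that $X$ and $\mu\le n$ satisfy

$$0\preceq X\preceq I/r,\qquad\operatorname{tr}X\le1,\qquad u_j^TXu_j\ge1/\mu\quad\text{for all }j. \tag{8}$$

We show that the cost $10R$ is achievable, where $R=\sqrt{\mu/r}\,(n/\mu)^{1/r}$. Choose $\theta=0.9$ and $\xi=e^{-1}(\mu/n)^{2/r}$, so that $\rho=1/(\sqrt eR)$. Lemma 6 gives $\mathbb E\|V_0\|\le2$ and $\mathbb E\Psi(V_0)\le6$. By Lemma 5,

$$\mathbb E\,\frac{\|V_\tau\|}{\theta\rho}\le\frac{(2+\sqrt6)\sqrt e}{0.9}\,R<8.2R,\qquad\mathbb E\tau\le\frac{6e}{0.19}R^2\le\frac{86\,n}r.$$

By Eq. 6 and Markov's inequality, the cost is at most $10R$ with probability at least $0.18$. This can be checked, and we restart on failure. Each repair, including the update of all the vectors $V^Tu_j$, takes $O(nd)$ operations.

Finally, let $\Pi$ project onto an $m$-dimensional subspace that contains all the probes. Then $X=\Pi/m$ satisfies Eq. 8 with $\mu=m$. This completes the proof of Theorem 1. ∎

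Note that Eq. 8 is the standard semidefinite relaxation of the subspace problem [18], and its least feasible value $\mu_*\le m$ acts as an effective dimension of the run. An optimal subspace gives the feasible point $X=P_E/r$. For $3\le r\le m$, we therefore have the computable bounds

$$\sqrt{\mu_*/r}\ \le\ \kappa_r(u)\ \le\ 10\sqrt{\mu_*/r}\,(n/\mu_*)^{1/r}.$$

#### A.1.6 The leading constant (Theorem 2)

By assumption, $\psi(\xi_\alpha)=e^{-\alpha}$ and $n=d\,e^{\alpha r/2+o(r)}$.

*Upper bound.* Fix $0<\xi<\xi_\alpha$ and $0<\theta<1$, and apply Lemma 6 with $X=I/d$ and $\mu=d$. Since $\psi(\xi)<e^{-\alpha}$,

$$\mathbb E\Psi(V_0)\le9r\,\frac nd\,\psi(\xi)^{(r-3)/2}\longrightarrow0.$$

Lemma 5 then gives $\mathbb E\|V_\tau\|\le1+\sqrt{r/d}+o(1)$, uniformly over the probes. By Eq. 6 and Lemma 1,

$$K_r^2\le(1+o(1))\frac d{\theta^2\xi r}.$$

Letting $\theta\uparrow1$ and $\xi\uparrow\xi_\alpha$ shows that $\limsup rK_r^2/d\le1/\xi_\alpha$.

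*Lower bound.* We reuse Eq. 5 with larger summands, of dimension $k=\lfloor\min(r^2,\sqrt{rD})\rfloor$. Then $k/r\to\infty$ and $\nu k/d\to1$. Fix $\xi\in(\xi_\alpha,1)$ and $\eta>0$. For each positive semidefinite $k\times k$ matrix $\Sigma$ of rank at most $r$, define

$$\Omega_\Sigma=\big\{v\in\mathbb R^k:\ \|v\|=1,\ \ v^T\Sigma v\le(1+\eta)^2\,\xi\operatorname{tr}\Sigma/k\big\}.$$

We first bound the uniform measure of this set from below. Choose an $r$-dimensional subspace that contains the range of $\Sigma$. Split a standard Gaussian vector as $g=g_1+g_2$, with $g_1$ in that subspace and $g_2$ orthogonal to it, and put $\omega=g_1/\|g_1\|$. The three events

$$\|g_1\|^2\le\xi r,\qquad\omega^T\Sigma\omega\le(1+\eta)\frac{\operatorname{tr}\Sigma}r,\qquad\|g_2\|^2\ge\frac k{1+\eta}$$

are independent, and together they imply $g/\|g\|\in\Omega_\Sigma$. The first has probability $\psi(\xi)^{r/2}e^{-o(r)}$ by Cramér's theorem for $\chi_r^2$. The second has probability at least $\eta/(1+\eta)$ by Markov's inequality. The third has probability tending to one because $r/k\to0$. Uniformly in $\Sigma$, the set $\Omega_\Sigma$ thus has measure at least

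$$\delta=\psi(\xi)^{r/2}e^{-o(r)}.$$

The sets $\Omega_\Sigma$ are preimages of homogeneous half-spaces under $v\mapsto vv^T$, so their VC dimension is at most $k^2$. For such a class, the $\varepsilon$-net theorem [3] provides $O(k^2\delta^{-1}\log(2/\delta))$ points that meet every member of measure at least $\delta$.

Place a copy of these points in each of the $\nu\le d$ summands. Since $k\le r^2$, this uses at most $d\,\psi(\xi)^{-r/2}e^{o(r)}$ vectors, which is eventually less than $n$ because $\psi(\xi)>e^{-\alpha}$. For any $E$ of dimension at most $r$, the summand in Eq. 5 contains one of our vectors with

$$\|P_Ev\|^2\le(1+\eta)^2\frac{\xi r}{\nu k}=(1+o(1))(1+\eta)^2\frac{\xi r}d.$$

We apply Lemma 2 and then let $\eta\downarrow0$ and $\xi\downarrow\xi_\alpha$. This gives $\liminf rK_r^2/d\ge1/\xi_\alpha$ and completes the proof of Theorem 2. ∎
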